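# Whiskers Are the Hardest Statistics to Privatize

Claude

*Autonomous unpublished manuscript*

## Abstract

The whiskers are the difficult part of a differentially private boxplot. We show that they are in fact the worst case among all estimators. We first characterize which data-dependent accuracy guarantees a real-valued statistic can satisfy under pure differential privacy. Up to universal constants, a guarantee is attainable exactly when a packing argument does not rule it out, and the same holds in every fixed dimension. We use this to privatize an arbitrary estimator with an arbitrary rate of convergence, and we show that the resulting bound is tight for the sample maximum. A known polynomial rate is preserved with no logarithmic loss. An unknown one costs a factor $\log\log n$ in sample size, and we determine the exact constant. As a consequence, we obtain the exact adaptive minimax error of a private whisker. We also give one private whisker whose rank error grows arbitrarily slowly on every population in an extreme value domain of attraction.

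## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the influence of each observation on a released statistic. Some statistics tolerate this much better than others, and the boxplot contains both kinds. Ramsay and Diaz-Rodriguez (2024) showed that the box can be estimated at the optimal rate, up to logarithms, by the exponential mechanism of Gillenwater et al. (2021). They also showed that this mechanism can be inconsistent for the extremes that determine the whiskers. For these they used the algorithm of Durfee (2023), and established consistency without a rate.

One difficulty is that a whisker has no fixed scale of accuracy. The sample maximum has error $n^{-1}$ for one population and $n^{-1/10}$ for another, without being told which case holds. To imitate it, a private statistic must meet an error target that changes with the data. This leads to our first question:

**Which data-dependent accuracy guarantees can a private statistic satisfy?**

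Privacy forbids too many nearby datasets from demanding incompatible answers. This is the packing argument of Hardt and Talwar (2010). We prove that it is the only obstruction.

- Attach target intervals of arbitrary positions and lengths to arbitrary datasets. If the targets pass the packing test at level $\epsilon$, then an $O(\epsilon)$-private mechanism meets all of them up to a factor 7 (Theorem 3). The constants do not depend on the sample size, the range, or the number of scales involved. In $\mathbb R^d$, they are also free of $d$ when the failure probability is at most $e^{-d}$.
- The mechanism is a branching version of the sparse vector technique. It searches a tree of any depth at constant privacy cost (Lemma 2).

Theorem 3 turns the design of a private estimator into a counting problem. This lets us address a second question:

**Is any estimator harder to privatize than a whisker?**

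Measured against its non-private rate of convergence, none is.

- We privatize any estimator and bound its error by an explicit transform of its non-private rate (Theorem 4). For every rate, the sample maximum shows that the transform is optimal up to constants (Theorem 5).
- For a known polynomial rate, $n$ private observations are worth order $\epsilon n$ non-private ones. Existing black-box methods give order $\epsilon n/\log n$.
- For an unknown polynomial rate that holds with failure probability $\beta$, they are worth $(1-o(1))\,\epsilon n\log(1/\beta)/\log\log n$ observations (Theorem 6). The constant is sharp for whiskers, even under approximate privacy (Theorem 7).
- In an extreme value domain of attraction, the $\log\log n$ disappears (Theorem 8).

Proofs are in Appendix A. Appendix B discusses earlier work and the ideas that we borrow.

## 2 Preliminaries

A dataset is an element $x$ of $\mathcal D_n=\mathcal X^n$, and $d_H$ is the Hamming distance. In statistical statements, the data are $n$ independent draws from a population $\nu$. For $\nu$ on $\mathbb R$, let $\max(\nu)$ be the right endpoint of its support. This is the upper whisker of the population boxplot whenever it lies within 1.5 interquartile ranges of the box.

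We equip $\mathbb R^d$ with an arbitrary norm. Write $B(\theta,r)$ for a closed ball, and $cB$ for the ball with the same center as $B$ and $c$ times its radius. We take $\mathcal X$ to be standard Borel and all given sets and estimators to be Borel. The distances to sets used below are then universally measurable.

### 2.1 Differential privacy

**Definition 1.** A randomized map $\tilde\theta$ is $(\epsilon,\delta)$-differentially private if
$$\Pr(\tilde\theta(x)\in E)\le e^\epsilon\Pr(\tilde\theta(y)\in E)+\delta$$
for all events $E$ and all $x,y$ with $d_H(x,y)=1$. When $\delta=0$, we call it $\epsilon$-private.

Iterating the definition gives group privacy: if $d_H(x,y)\le t$, then
$$\Pr(\tilde\theta(x)\in E)\le e^{\epsilon t}\{\Pr(\tilde\theta(y)\in E)+t\delta\}.\tag{1}$$

### 2.2 Accuracy specifications

**Definition 2.** A *specification* $\mathcal S$ is a nonempty set of pairs $(x,B)$, where $x\in\mathcal D_n$ and $B\subset\mathbb R^d$ is a ball. We say that $B$ is *attached* to $x$. A mechanism *meets* $\mathcal S$ with slack $c$ and failure probability $\gamma$ if $\Pr(\tilde\theta(x)\in cB)\ge1-\gamma$ for all $(x,B)\in\mathcal S$.

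For example, estimating $f(x)$ with error $r(x)$ corresponds to the pairs $(x,B(f(x),r(x)))$. A dataset may have many attached balls, or none. We assume that the centers are bounded and that the radii lie in a compact subset of $(0,\infty)$. These bounds enter none of the constants.

**Definition 3.** For $t\ge0$, the *packing number* $N(t)$ is the supremum, over $x\in\mathcal D_n$, of the largest number of pairwise disjoint balls attached to datasets within distance $t$ of $x$.

**Condition 1** (packing at level $(\epsilon,\gamma)$). For all $t\ge0$, we have $N(t)\le1+\gamma e^{\epsilon t}$.

## 3 A differentially private branching search

If all radii were equal, we could round the centers to a net and run the exponential mechanism. With unequal radii, a chain of nested balls has packing number one but can produce a different net point at every scale. Condition 1 does not control the number of such points. We instead organize the balls into trees and move down each chain.

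A family of sets is *laminar* if any two of its members are disjoint or nested.

**Lemma 1.** *For every specification, there are at most $\kappa=3\cdot49^d$ finite laminar families such that each attached ball $B$ satisfies $B\subset J\subset4B$ for a member $J$ of one of them.*

In each family, discard the sets that contain no attached ball, add $\mathbb R^d$ as a root, and order the sets by inclusion. By inserting unions of siblings, we obtain a tree in which every node has at most two children. Incomparable nodes are disjoint sets. For each node $v$, fix a point $p_v\in v$ and define
$$h_x(v)=\min\{d_H(x,y):(y,B)\in\mathcal S,\ B\subset v\}.$$
This is 1-Lipschitz in $x$ and does not decrease from parent to child.

Let $W_0$ and $(W_v)$ be independent standard Laplace variables. A node $v$ with sibling $v'$ is *open* if
$$4\epsilon\{h_x(v')-2h_x(v)\}+6+W_v\ge W_0.\tag{2}$$
Nodes without a sibling, including the root, are always open. A node is *reached* if it and all its ancestors are open. It is *terminal* if it is reached and has no open child. Put
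$$w_x(v)=\Pr(v\text{ is terminal}).$$

The search may enter both children of a node, so it may have many terminal nodes. The factor 2 in (2) makes this likely only when both children have small $h_x$, and Condition 1 bounds the number of such forks.

**Lemma 2.** *Under Condition 1 with $\gamma\le1$, the following hold in each tree.*

1. *$w_x(v)\le e^{60\epsilon d_H(x,y)}w_y(v)$ for all $x,y,v$.*
2. *$1\le\sum_vw_x(v)\le162$.*
3. *If $h_x(J)=0$, the subtree rooted at $J$ has total weight at least $1/2$.*

The search itself is never released. The mechanism uses only the weights.

> **Algorithm 1: `BranchSearch`**
>
> **Input:** $x,\mathcal S,\epsilon,\gamma$.
>
> 1. Set $t_0=\log(1/\gamma)/(2\epsilon)$ and $\lambda=60\epsilon+\log(324\kappa/\gamma)/t_0$.
> 2. For every node $v$ of every tree, compute $w_x(v)$ and
> $$S_x(v)=\big(t_0-\min\{d_H(x,y):(y,B)\in\mathcal S,\ p_v\notin7B\}\big)_+,$$
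> where $\min\emptyset=\infty$.
> 3. Draw one node $v$ with probability proportional to $w_x(v)e^{-\lambda S_x(v)}$.
> 4. Return $p_v$.

## 4 Theoretical results

We begin with the characterization. We then apply it to arbitrary estimators, give a matching lower bound, and identify the exact constant.

**Theorem 3.** *Let $\mathcal S$ be a specification, $\epsilon>0$ and $0<\gamma\le1/3$.*

1. *If an $\epsilon$-private mechanism meets $\mathcal S$ with slack 1 and failure probability $\gamma$, then Condition 1 holds at level $(4\epsilon,\gamma)$.*
2. *If Condition 1 holds at level $(\epsilon,\gamma)$, then `BranchSearch` meets $\mathcal S$ with slack 7 and failure probability $\gamma$. It is $250\epsilon\{1+d/\log(1/\gamma)\}$-private.*

Part 1 is the classical argument, and part 2 is new. To use part 2 statistically, attach the target ball of each population to the datasets that are typical for it, and count.

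Let $T=(T_m)_{m\le n}$ be any estimators $T_m:\mathcal X^m\to\mathbb R^d$, with the convention $T_1\equiv0$. Given a nonincreasing positive function $r$, we say that $(\nu,\theta)$ has *learning curve* $r$ if
$$\Pr\nolimits_\nu(\|T_m-\theta\|>r(m))\le1/10\qquad(1\le m\le n).$$
In particular, $r(1)$ is a bound on $\|\theta\|$. Define
$$\Psi_r(b,K)=\max_{1\le m\le n}r(m)\exp\{-(b/m-K)_+/d\}.$$

**Theorem 4.** *Let $0<\epsilon\le1$ and $0<\gamma<1$. Let $\Sigma$ be a set of $L$ positive numbers, and put $K=d+\log(L/\gamma)$ and $c=1/25000$. For every $T$, there is an $\epsilon$-private $\tilde\theta$ such that*
$$\Pr\nolimits_\nu(\|\tilde\theta-\theta\|>7\sigma)\le\gamma$$
*whenever $\sigma\in\Sigma$ and $(\nu,\theta)$ has a learning curve $r$ with $\Psi_r(c\epsilon n,K)\le\sigma$.*

No robustness, monotonicity or limit law is required of $T$. For instance, if $r(1)=R\ge1$ and $r(m)=m^{-a}$ for $m\ge2$, then
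$$\Psi_r(b,K)\le\max\Big\{\Big(\frac{\max(K,ad)}{b}\Big)^a,\ Re^{-(b-K)_+/d}\Big\}.$$
If $a$ is known, take $L=1$. Thus, for fixed $\epsilon$ and $\gamma$, pure privacy preserves every polynomial minimax rate for a bounded finite-dimensional parameter. If $a$ is unknown, take $\Sigma$ to be the powers of two in a polynomial range. Then $K$ is of order $\log\log n$.

The next result shows that the whole expression for $\Psi_r$ is necessary.

**Theorem 5.** *Let $\mathcal X=\mathbb R^d$ and, for $m\ge2$, let $T_m$ be an observation of largest norm. Let $r$ be any nonincreasing positive function, $L\ge1$, $0<\gamma\le1/4$ and $K=d+\log(L/\gamma)$. For every $\epsilon$-private $\tilde\theta$, there are $s\in\{0,\dots,L-1\}$ and a pair $(\nu,\theta)$ with learning curve $4^sr$ such that*
$$\Pr\nolimits_\nu\big(\|\tilde\theta-\theta\|>\Psi_{4^sr}(12\epsilon n,K)/100\big)>\gamma.$$
*When $d=1$, the population can be chosen so that $T_m$ is the sample maximum and $\theta=\max(\nu)$.*

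For real parameters and polynomial rates, we can close the gap between the constants. Fix $A\ge1$ and $\beta_-,\beta_+\ge0$ with $\beta=\beta_-+\beta_+\in(0,1/10]$.

**Condition 2.** We have $|\theta|\le n^A$. The function $r:[\sqrt n,n]\to[n^{-A},n^A]$ is nonincreasing, and $m^Ar(m)$ is nondecreasing. For all integers $m\in[\sqrt n,n]$,
$$\Pr\nolimits_\nu(T_m<\theta-r(m))\le\beta_-,\qquad\Pr\nolimits_\nu(T_m>\theta+r(m))\le\beta_+.$$

**Theorem 6.** *Fix $0<\epsilon\le1$ and $\eta>0$, and let*
$$m_n=\frac{\epsilon n\log(1/\beta)}{\log\log n}.$$
*For every real-valued $T$, there is an $\epsilon$-private $\tilde\theta$ such that*
$$\Pr\nolimits_\nu\big(|\tilde\theta-\theta|>(1+\eta)\,r(m_n)\big)\to0$$
*as $n\to\infty$, uniformly over all $(\nu,\theta,r)$ satisfying Condition 2.*

The mechanism is not told $r$. We show next that $m_n$ cannot, in general, be multiplied by any constant greater than one.

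## 5 Case study: the whiskers

For $\alpha>1$, let $\mathcal W_\alpha$ be the set of populations on $[-1,1]$ such that
$$\nu([\max(\nu)-t,\ \max(\nu)])\ge t^\alpha\qquad(0<t\le1/2).$$
The sample maximum has error $O_P(n^{-1/\alpha})$ on all of these classes at once. If $\alpha$ is known, Theorem 4 gives a private error of order $(\epsilon n)^{-1/\alpha}$. If it is not, the optimal error is
$$\rho_n(\alpha)=\Big(\frac{\log\log n}{\epsilon n}\Big)^{1/\alpha},$$
with leading constant one.

**Theorem 7.** *Fix $0<\epsilon\le1$, $1<\alpha_0<\alpha_1$ and $0<\eta<1$.*

1. *There is an $\epsilon$-private $\tilde\psi$ such that*
$$\sup_{\alpha\in[\alpha_0,\alpha_1]}\ \sup_{\nu\in\mathcal W_\alpha}\Pr\nolimits_\nu\big(|\tilde\psi-\max(\nu)|>(1+\eta)\rho_n(\alpha)\big)\to0.$$
2. *There are $\nu_{n,\alpha}\in\mathcal W_\alpha$ such that every sequence of $(\epsilon,1/\log n)$-differentially private estimators satisfies*
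$$\int_{\alpha_0}^{\alpha_1}\Pr\nolimits_{\nu_{n,\alpha}}\big(|\tilde\psi-\max(\nu_{n,\alpha})|\le(1-\eta)\rho_n(\alpha)\big)\,d\alpha\to0.$$

Part 1 is Theorem 6 applied to the sample maximum, so part 2 shows that the constant in $m_n$ is sharp. The populations in part 2 have bounded densities that are bounded away from zero near the quartiles. Their upper whiskers equal their endpoints.

These populations hide a short tail whose scale cannot be inferred from the rest of the data. The standard assumption of extreme value theory excludes this. Recall that $\nu$ is in a *max-domain of attraction* if its sample maximum has a nondegenerate limit law after affine normalization. Write $x_{[i]}$ for the $i$th largest observation.

**Theorem 8.** *Fix $\epsilon>0$ and any integers $k_n\to\infty$ with $k_n\le n$. There is one sequence of $\epsilon$-private estimators such that, for every $\nu$ in a max-domain of attraction,*
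$$\Pr\nolimits_\nu\big(x_{[k_n]}\le\tilde\psi\le x_{[1]}\big)\to1.$$

The estimator is given no bounds on the data and no information about the tail. The theorem covers the uniform, beta, Gaussian, lognormal and Pareto families together. The lower whisker is handled by reflection.

## 6 Discussion

In fixed dimension, pure privacy permits every accuracy guarantee that survives a packing argument, up to constants. For estimators described by their learning curves, the worst packing is that of a rare extreme observation. This explains the special role of the whiskers.

Our results concern statistical possibility. The mechanisms are not computationally efficient in general, and the constants in Theorems 3 and 4 are not optimized. We also do not know whether the slack in Theorem 3 can be removed on the line after a suitable change to Condition 1. That would characterize all attainable rank guarantees as well.

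## Impact statement

This work is theoretical. Theorem 7 shows that every private whisker will sometimes misplace the end of a thin tail. It should therefore not be read as a bound on the data.

## Appendix A: Technical proofs

**Proof of Lemma 1.** Say that a ball has scale $j$ if its radius lies in $(2^{j-1},2^j]$. Finitely many scales occur. For each one, let $\Lambda_j$ be a maximal subset of the centers whose pairwise distances exceed $2^{j-3}$. It is finite.

By comparing volumes, at most $49^d$ points of $\Lambda_j$ lie within $3\cdot2^j$ of any one of them. We can therefore color $\Lambda_j$ with $49^d$ colors so that points of the same color are more than $3\cdot2^j$ apart. Group the pairs $(j,z)$ with $z\in\Lambda_j$ by color and by $j\bmod3$. This gives at most $\kappa$ groups.

Within a group, process the scales in increasing order. Let $J_{j,z}$ be the union of $B(z,\frac98 2^j)$ with every maximal set from the smaller scales that meets this ball. We claim inductively that the family is laminar and that $J_{j,z}\subset B(z,\frac32 2^j)$.

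Earlier sets have diameter at most $3\cdot2^{j-3}$, which gives the inclusion. The inclusion makes the sets of scale $j$ disjoint. The earlier maximal sets are pairwise disjoint, so each is either contained in $J_{j,z}$ or disjoint from it. This proves the claim.

Finally, let $B=B(\theta,r)$ have scale $j$, and choose $z\in\Lambda_j$ within $2^{j-3}$ of $\theta$. Then $B\subset J_{j,z}\subset B(\theta,\frac{13}8 2^j)\subset4B$. ∎

**Proof of Lemma 2.** For part 1, it suffices to take $d_H(x,y)=1$. Replacing $x$ by $y$ changes the left side of (2) by at most $12\epsilon$.

Fix $v$. Translate the noise by subtracting $12\epsilon$ from $W_0$, and $24\epsilon$ from the variable of each child of $v$. Suppose that $v$ is terminal for $x$ with the original noise. For $y$ with the translated noise, $v$ and its ancestors are still open and its children are still closed. So $v$ is again terminal. The translation has $\ell_1$ norm at most $60\epsilon$, and hence changes the noise density by a factor of at most $e^{60\epsilon}$. This proves part 1.

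We record three facts for the other parts. First, since $\mathbb Ee^{W_0/2}=4/3$,
$$\Pr(\pm(W_v-W_0)\ge s)\le2e^{-s/2}\qquad(s\in\mathbb R).\tag{3}$$
Second, a set of pairwise incomparable nodes has at most $N(t)\le2e^{\epsilon t}$ members with $h_x\le t$, because these members contain disjoint attached balls. Third, if numbers $g_i\ge0$ satisfy $\#\{i:g_i\le t\}\le2e^{\epsilon t}$ for all $t\ge0$, then
$$\sum_ie^{-2\epsilon g_i}=\int_0^\infty2\epsilon e^{-2\epsilon t}\,\#\{i:g_i\le t\}\,dt\le4.\tag{4}$$

For part 2, the terminal nodes are the leaves of the subtree of reached nodes. Their number is one plus the number of reached nodes with two open children.

Let $u$ have children $v,v'$, labeled so that $g(u):=h_x(v)\ge h_x(v')$. If $v$ is open, then $W_v-W_0\ge4\epsilon g(u)-6$. By (3), this has probability at most $2e^3e^{-2\epsilon g(u)}$.

The nodes with $g(u)\le t$ are the forks of the subtree $\{h_x\le t\}$. There are no more of them than this subtree has leaves, so there are at most $2e^{\epsilon t}$. By (4), the expected number of terminal nodes lies between $1$ and $1+8e^3<162$.

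For part 3, every node $v$ on the path from the root to $J$ has $h_x(v)=0$. If $v$ has a sibling $v'$, then (3) shows that $v$ is closed with probability at most $2e^{-3}e^{-2\epsilon h_x(v')}$. These siblings are pairwise incomparable. By (4), $J$ is reached with probability at least $1-8e^{-3}>1/2$. Whenever it is reached, its subtree contains a terminal node. ∎

We can now prove the characterization.

**Proof of Theorem 3.** For part 1, let $B_1,\dots,B_k$ be disjoint balls attached to datasets $y_1,\dots,y_k$ within distance $t$ of $x$, where $k\ge2$. By (1),
$$\gamma\ge\sum_{i=2}^k\Pr(\tilde\theta(y_1)\in B_i)\ge(k-1)(1-\gamma)e^{-2\epsilon t}.$$
Put $u=(k-1)/\gamma\ge3$. Then $e^{2\epsilon t}\ge2u/3\ge\sqrt u$, so $k\le1+\gamma e^{4\epsilon t}$.

For part 2, note that $S_x(v)$ is 1-Lipschitz in $x$. By Lemma 2, each weight $w_x(v)e^{-\lambda S_x(v)}$ changes by a factor of at most $e^{60\epsilon+\lambda}$ between adjacent datasets. So does their sum, which is positive. Since $\log(324\kappa)\le11d$, the privacy parameter is at most
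$$2(60\epsilon+\lambda)\le244\epsilon+44d\epsilon/\log(1/\gamma).$$

For accuracy, let $(x,B)\in\mathcal S$. Let $\mathcal B$ be the set of balls attached to datasets within distance $t_0$ of $x$. Since $N(t_0)\le1+\sqrt\gamma<2$, any two of them intersect. Choose $B^*\in\mathcal B$, attached to such a dataset $y$, whose radius $r^*$ is at most $6/5$ times the infimum of the radii in $\mathcal B$.

If $B'\in\mathcal B$ has radius $r'$, every point of $4B^*$ lies within $5r^*+r'\le7r'$ of its center. Hence $S_x(v)=0$ whenever $p_v\in4B^*$.

Take $J$ with $B^*\subset J\subset4B^*$. Then $h_y(J)=0$. Parts 1 and 3 of Lemma 2 show that the normalizing sum at $x$ is at least $e^{-60\epsilon t_0}/2$. On the other hand, $p_v\notin7B$ implies $S_x(v)=t_0$. Therefore
$$\Pr(\tilde\theta(x)\notin7B)\le\frac{162\kappa\,e^{-\lambda t_0}}{e^{-60\epsilon t_0}/2}=\gamma.\qquad∎$$

**Proof of Theorem 4.** Let $k_0=\lceil12000K/\epsilon\rceil$, so that $2c\epsilon k_0\le K$. If $k_0>n$, then $\Psi_r(c\epsilon n,K)=r(1)$ and the estimator $0$ works.

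Otherwise, let $k_j=2^jk_0$ for $0\le j\le J$, where $J$ is the largest index with $k_J\le n$. At level $j$, apply $T_{m_j}$ to $k_j$ fixed disjoint blocks of size $m_j=\lfloor n/k_j\rfloor$. Since $m_J=1$, all estimates at level $J$ are zero. For $\sigma\in\Sigma$, put
$$\sigma_j=\sigma\exp\{(2c\epsilon k_j-K)_+/d\},$$
and note that $\sigma_0=\sigma$.

Attach $B(\theta,\sigma)$ to $x$ if, for every $j$, at least three quarters of the level $j$ estimates lie in $B(\theta,\sigma_j)$. Level $J$ ensures that the centers are bounded.

*Typical datasets.* Suppose that $(\nu,\theta)$ and $\sigma$ are as in the theorem. Since $n/m_j\le2k_j$, we have $r(m_j)\le\sigma_j$. By Hoeffding's inequality, $B(\theta,\sigma)$ fails to be attached to the sample with probability at most $\sum_je^{-0.045k_j}\le\gamma/2$. In particular, if no ball is attached to any dataset, there is nothing to prove.

*Counting.* Let $B(\theta,\sigma)$ and $B(\theta',\sigma')$ be attached to datasets within distance $t$ of $x$. At each level, at least half of the blocks give accurate estimates for both datasets. At most $2t$ blocks differ between them. Hence
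$$\|\theta-\theta'\|\le\sigma_j+\sigma_j'\qquad\text{if }k_j>4t\text{ or }j=J.\tag{5}$$
For $t<k_0/4$, this gives $N(t)\le1$.

For $t\ge k_0/4$, take the first $j$ to which (5) applies. It satisfies $k_j\le8t$. For each $\sigma\in\Sigma$, a volume comparison allows at most $(3\sigma_j/\sigma)^d$ disjoint balls of radius $\sigma$. Thus
$$N(t)\le L3^de^{16c\epsilon t}.$$
Put $\epsilon'=\epsilon/500$ and $\gamma'=\gamma e^{-d}/2$. Then $16c\epsilon\le\epsilon'/2$ and $\epsilon't/2\ge3K\ge\log(L3^d/\gamma')$. So Condition 1 holds at level $(\epsilon',\gamma')$.

Since $\log(1/\gamma')\ge d$, Theorem 3 gives an $\epsilon$-private mechanism. Its total failure probability is at most $\gamma/2+\gamma'\le\gamma$. ∎

**Proof of Theorem 5.** Suppose that the conclusion fails. Let $m$ attain the maximum in $\Psi_r(12\epsilon n,K)$, and put
$$u=\exp\{-(12\epsilon n/m-K)_+/d\},\qquad R_s=4^sr(m),\qquad p=\min(1,3/m).$$
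For $\|v\|\le R_s$, let $\nu_v$ put mass $p$ at $v$ and mass $1-p$ at $0$. The pair $(\nu_v,v)$ has learning curve $4^sr$. Indeed, the error never exceeds $\|v\|$, and for $m'>m$ we have $\Pr(T_{m'}\ne v)\le e^{-3}<1/10$.

Take a ball of radius $R_s/4$ whose center has norm $3R_s/4$. If $d=1$, take it on the positive half-line. Let $V_s$ be a maximal subset whose pairwise distances exceed $uR_s/50$. Then $|V_s|\ge(12.5/u)^d$. The balls $B_v=B(v,uR_s/100)$, over all $s$ and all $v\in V_s$, are disjoint from each other and from $B(0,uR_0/100)$.

Under $\nu_v$, the estimator lies in $B_v$ with probability at least $3/4$. By Markov's inequality, the sample has at most $12n/m$ nonzero entries with probability at least $3/4$. Hence some such dataset gives $B_v$ probability at least $1/2$. By (1), the all-zero dataset gives $B_v$ probability at least $e^{-12\epsilon n/m}/2$. Accuracy under $\nu_0$ now requires
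$$\gamma\ge\tfrac12L(12.5/u)^de^{-12\epsilon n/m}\ge\tfrac12(12.5/e)^d\gamma>\gamma,$$
a contradiction. ∎

Theorem 6 needs an aggregation step that loses no constant factor. For $f:\mathcal X^m\to\{1,\dots,M\}$, let $U_x$ be the law of $f$ on a uniformly random ordered subsample of $m$ entries of $x$, drawn without replacement. Let $Q_x(u)=\min\{z:U_x([1,z])\ge u\}$.

**Lemma 9.** *Fix $\epsilon>0$ and $0<u<v<1$, and put $b=1-v+u$. Suppose that $m,M\to\infty$ with $n$, and that*
$$\liminf\frac{\epsilon n\log(1/b)}{m\log M}>1.$$
*Then there is an $\epsilon$-private mechanism whose output lies in $[Q_x(u),Q_x(v)]$ with probability $1-o(1)$, uniformly in $f$ and $x$.*

**Proof.** Put $k=n/m$, which tends to infinity. For a small constant $\zeta>0$, let
$$\tau=-\log(b+4\zeta),\qquad\lambda=\epsilon/(1+3\zeta).$$
Choose $\zeta$ so that $\tau>\zeta$ and $\liminf\lambda(\tau-\zeta)k/\log M>1$.

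The integer interval $I_x=[Q_x(u+\zeta),Q_x(v-\zeta)]$ has $U_x$-mass at least $1-b-2\zeta$. Let $z(x)$ be its unique element divisible by the highest power of two. Define
$$D_x(z)=\min\{d_H(x,y):z(y)=z\}.$$

If $d_H(x,y)\le\zeta k$, a subsample meets a changed entry with probability at most $\zeta$. So $U_x$ and $U_y$ are within $\zeta$ in total variation, and
$$D_x(z)\le\zeta k\ \Longrightarrow\ z\in[Q_x(u),Q_x(v)].\tag{6}$$

If $d_H(x,y)\le\tau k$, a subsample avoids every changed entry with probability at least
$$\big(1-\tau k/(n-m)\big)^m=e^{-\tau}+o(1).$$
For large $n$ this exceeds $b+3\zeta$, and so $U_x(I_y)\ge\zeta$. Therefore $I_y$ contains one of the points $q=Q_x(i\zeta)$ with $1\le i\le1/\zeta$.

If $2^j$ is the highest power of two dividing $z(y)$, then $z(y)$ is the only multiple of $2^j$ in $I_y$. It is thus the multiple of $2^j$ nearest to $q$ on one side. It follows that
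$$\#\{z:D_x(z)\le\tau k\}\le H:=2(1+\log_2M)/\zeta.$$

Now output $z$ with probability $\omega_x(z)/Z_x$, where
$$\omega_x(z)=\exp\{-\lambda\zeta D_x(z)-\lambda(D_x(z)-\zeta k)_+\},\qquad Z_x=\sum_z\omega_x(z)\ge1.$$
The candidates with $D_x(z)>\zeta k$ have total weight at most
$$\Delta_n=He^{-\lambda\zeta^2k}+Me^{-\lambda(\tau-\zeta)k}\to0.$$
Together with (6), this proves accuracy.

For adjacent $x,y$, every weight changes by a factor of at most $e^{(1+\zeta)\lambda}$. Those with $D_x(z)\le\zeta k$ increase by a factor of at most $e^{\zeta\lambda}$. Hence, for large $n$,
$$Z_y/Z_x\le e^{\zeta\lambda}+e^{(1+\zeta)\lambda}\Delta_n\le e^{2\zeta\lambda}.$$
The privacy parameter is at most $(1+3\zeta)\lambda=\epsilon$. ∎

**Proof of Theorem 6.** Write $\ell=\log\log n$ and $\rho=r(m_n)$, and fix a small $\zeta>0$. Constants below may depend on $A,\beta,\epsilon$ and $\zeta$.

*A pilot estimate.* For $m<\sqrt n$, set $T_m=0$ and $r(m)=n^A$. Apply Theorem 4 with budget $\zeta\epsilon$, with $\gamma=1/\log n$, and with $\Sigma$ equal to the powers of two in $[n^{-A},2n^A]$. For large $n$, we have $K\le3\ell$.

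Consider the terms of $\Psi_r(c\zeta\epsilon n,K)$. Those with $m\ge m_n$ are at most $\rho$, and those with $m<\sqrt n$ are $o(n^{-A})$. For the remaining terms, put $s=m_n/m\ge1$. Each is at most
$$\rho\,s^A\exp\{-(c\zeta s/\log(1/\beta)-3)_+\,\ell\}=O(\rho).$$
The maximum lies in $[n^{-A},n^A]$, so some element of $\Sigma$ lies between it and twice its value. We obtain $\bar\theta$ with $|\bar\theta-\theta|\le C\rho$, with probability $1-o(1)$.

*A small grid.* Let $G$ consist of $\bar\theta$ and the points $\bar\theta\pm n^{-A-1}(1+1/\ell)^i$, $i\ge0$, that lie within $n^{A+1}$ of $\bar\theta$. Its size $M$ is of order $\ell\log n$, so $\log M\sim\ell$.

Let $\pi$ round to the nearest point of $G$, with ties broken downward. The map $\pi$ is nondecreasing. When the pilot is accurate,
$$|\pi(t)-t|\le n^{-A-1}+(C+2)\rho/\ell=o(\rho)\qquad\text{for }|t-\theta|\le2\rho.\tag{7}$$

*Aggregation.* Identify $G$ with $\{1,\dots,M\}$ in increasing order. Apply Lemma 9 to $f=\pi\circ T_m$ with budget $(1-\zeta)\epsilon$ and
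$$u=\beta_-+\zeta,\qquad v=1-\beta_+-\zeta,\qquad m=\Big\lfloor\frac{(1-2\zeta)\epsilon n}{\ell}\log\frac1{\beta+2\zeta}\Big\rfloor.$$
The ratio in the lemma tends to $(1-\zeta)/(1-2\zeta)>1$. By adaptive composition, the output $\tilde\theta$ is $\epsilon$-private.

The fractions of ordered subsamples on which $T_m<\theta-r(m)$ and $T_m>\theta+r(m)$ are U-statistics with means at most $\beta_-$ and $\beta_+$. A U-statistic of order $m$ with kernel in $[0,1]$ has variance at most $m/n$ (Hoeffding, 1948). So, with probability $1-o(1)$, these fractions are less than $u$ and $1-v$ respectively. On this event, whatever the pilot value,
$$\pi(\theta-r(m))\le Q_x(u)\le Q_x(v)\le\pi(\theta+r(m)).$$
Finally, $r(m)\le(m_n/m)^A\rho$, and $\lim_n m_n/m$ tends to one as $\zeta\to0$. For small enough $\zeta$, Lemma 9 and (7) give the result. ∎

**Proof of Theorem 7.** For part 1, let $T_m$ be the sample maximum and $\theta=\max(\nu)$. Then $T_m\le\theta$, and $\Pr(T_m<\theta-t)\le e^{-mt^\alpha}$ for $t\le1/2$. For large $n$, Condition 2 holds with $A=1$, $\beta_-=1/10$, $\beta_+=0$ and $r(m)=((\log10)/m)^{1/\alpha}$. Since $r(m_n)=\rho_n(\alpha)$, Theorem 6 applies.

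For part 2, put $\zeta=\eta/2$, $p=(1-\zeta)\log\log n/(\epsilon n)$ and $s_\alpha=p^{1/\alpha}$. Let $\nu_{n,\alpha}$ have density $1-p$ on $[-1,0]$ and density $\alpha(s_\alpha-z)^{\alpha-1}$ at $z\in(0,s_\alpha]$.

Its mass within $t$ of the endpoint is $t^\alpha$ for $t\le s_\alpha$, and $p+(1-p)(t-s_\alpha)$ for $s_\alpha\le t\le1/2$. For large $n$, this affine function is at least $t^\alpha$ at both ends of $[s_\alpha,1/2]$, uniformly in $\alpha$. By convexity, $\nu_{n,\alpha}\in\mathcal W_\alpha$.

Since $s_\alpha\ge(1-\zeta)\rho_n(\alpha)$, the event in part 2 implies that $\tilde\psi\in E_\alpha:=[\zeta s_\alpha,2s_\alpha]$.

Let $\nu_0$ be uniform on $[-1,0]$. Samples from $\nu_0$ and $\nu_{n,\alpha}$ can be coupled to differ in a Binomial$(n,p)$ number of entries. With probability $1-o(1)$, this number is at most $(1-\zeta/2)\log\log n/\epsilon$. By (1) with $\delta=1/\log n$, uniformly in $\alpha$,
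$$\Pr\nolimits_{\nu_{n,\alpha}}(\tilde\psi\in E_\alpha)\le(\log n)^{1-\zeta/2}\Pr\nolimits_{\nu_0}(\tilde\psi\in E_\alpha)+o(1).$$

For fixed $z$, the requirement $z\in E_\alpha$ confines $1/\alpha$ to an interval of length $\log(2/\zeta)/\log(1/p)$. Fubini's theorem therefore gives
$$\int_{\alpha_0}^{\alpha_1}\Pr\nolimits_{\nu_0}(\tilde\psi\in E_\alpha)\,d\alpha=O(1/\log n).$$
Integrating the previous display completes the proof. ∎

**Proof of Theorem 8.** Let $k=\lfloor\min(k_n,n^{1/4})/2\rfloor$ and $s=\lceil k^{2/3}\rceil$, and take $n$ large. Attach $B(x_{[k]},\sigma)$ to $x$ if all of the following hold.

- **(a)** $x_{[1]}-x_{[k]}\ge7\sigma$, $\ x_{[k]}-x_{[2k]}\ge7\sigma$, and $x_{[k-s]}-x_{[k+s]}\le\sigma$.
- **(b)** For every $i\in\{k,2k,4k,\dots\}$ with $i\le\sqrt n$, we have $x_{[i]}-x_{[2i]}\ge\sigma e^{-\sqrt i}$ and $x_{[k]}-x_{[2i]}\le\sigma e^{\sqrt i}$.
- **(c)** $|x_{[k]}|$, $\sigma$ and $1/\sigma$ are at most $e^{n^{1/4}}$.

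By (a), an attached ball satisfies $7B\subset[x_{[2k]},x_{[1]}]$. It remains to verify Condition 1 and to show that a typical sample has an attached ball.

*Counting.* Let balls of radii $\sigma,\sigma'$ be attached to datasets $y,y'$ with $d_H(y,y')\le2t$. Changing one entry moves each order statistic by at most one position. If $t\le s/2$, then $y'_{[k]}\in[y_{[k+s]},y_{[k-s]}]$, and (a) gives $N(t)\le1$.

If $t>s/2$, let $i$ be the least element of $\{2k,4k,\dots\}$ with $i\ge4t$. Then $i\le\max(2k,8t)\le8t^{3/2}$. Suppose first that $2i\le\sqrt n$. We have
$$y_{[k]}\ge y'_{[i]}\ge y'_{[2i]}\ge y_{[4i]}.$$
By (b), $\sigma'e^{-\sqrt i}\le\sigma e^{\sqrt{2i}}$. By symmetry, $e^{-3\sqrt i}\le\sigma'/\sigma\le e^{3\sqrt i}$.

Both centers lie above $y'_{[i]}$, at distance at most $\sigma e^{4\sqrt i}$ from it. They are therefore within $\sigma e^{4\sqrt i}$ of each other. Fixing the first ball and letting the second vary, we get $N(t)\le1+e^{7\sqrt i}$. If $2i>\sqrt n$, the same bound follows from (c).

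Thus $N(t)\le1+e^{20t^{3/4}}$ for $t>s/2$. For large $n$, Condition 1 holds at level $(\epsilon',\gamma)$ with $\epsilon'=\epsilon/500$ and $\gamma=e^{-\epsilon's/4}\to0$. Theorem 3 supplies an $\epsilon$-private mechanism, which does not depend on $\nu$.

*Typical datasets.* Let $V(t)=F_\nu^{-1}(1-1/t)$. The domain of attraction assumption gives $\xi\in\mathbb R$ and a positive function $a$, regularly varying with index $\xi$, such that
$$\frac{V(tz)-V(t)}{a(t)}\to\frac{z^\xi-1}{\xi}\qquad(t\to\infty)$$
locally uniformly in $z>0$. The limit is $\log z$ when $\xi=0$. See de Haan and Ferreira (2006, Theorem 1.1.6 and Appendix B).

Represent $x_{[i]}$ as $V(\Gamma_{n+1}/\Gamma_i)$, where the $\Gamma_i$ are partial sums of independent standard exponential variables. By the strong law, $\sup_{i\ge k/2}|\Gamma_i/i-1|\to0$. Hence, uniformly over $k\le i\le\sqrt n$ and $i/2\le j\le2i$,
$$\frac{x_{[j]}-V(n/i)}{a(n/i)}=\frac{(i/j)^\xi-1}{\xi}+o_P(1).\tag{8}$$

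Take $\sigma=c_\xi\,a(n/k)$, where $c_\xi>0$ is a small enough constant. Since $s/k\to0$, (8) gives (a) with probability tending to one.

It also shows that $x_{[i]}-x_{[2i]}$ is within a constant factor of $a(n/i)$. By Potter's bounds, $a(n/i)/a(n/k)$ and its reciprocal are at most $2(i/k)^{|\xi|+1}$ for large $n$. Summing the gaps over dyadic $i$ gives (b), because $k\to\infty$ and $e^{\sqrt i}$ outgrows every power of $i$.

Finally, $a$ and $1/a$ grow at most polynomially. So does $|V|$, as one sees by summing the increments $V(2t)-V(t)=O(a(t))$. This gives (c). ∎

## Appendix B: Related work

**Data-dependent accuracy.** Smooth sensitivity (Nissim et al., 2007) and inverse sensitivity (Asi and Duchi, 2020) attain particular data-dependent error bounds. Asi and Duchi match a local minimax benchmark after inflating the budget by $O(\log n)$ in general, and by about $O(\log\log n)$ for sample-monotone statistics. Our $h_x$ and $D_x$ are inverse sensitivity scores. Theorem 3 treats every benchmark at once, with constant inflation.

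Hopkins et al. (2023) and Asi et al. (2023) convert robust estimators into private ones. The case $L=1$ of Theorem 4 is close to what one obtains by combining the volume analysis of Hopkins et al. with medians of block estimates. That analysis compares volumes with a ball of one prescribed radius, whereas Theorem 3 allows arbitrarily many radii.

**Ingredients of the search.** The noise translation in Lemma 2 is the standard proof for the sparse vector technique, which goes back to Dwork et al. (2009). Bassily et al. (2018) combine that technique with stability tests under approximate privacy. Zhang et al. (2016) obtain depth-independent noise for counts on trees; see also arXiv:2612.48697 on heavy hitters. Lemma 1 follows the covering constructions of Lang and Schlichenmaier (2005). To our knowledge, rule (2) and the control of its branching by packing numbers are new.

**Black-box estimation.** Applying an estimator to disjoint blocks is due to Nissim et al. (2007). Smith (2011) showed that this preserves the efficiency of asymptotically normal estimators with small bias. For such estimators, his result is stronger than our worst-case bounds.

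Linder et al. (2025) and Steinke and Steinke (2025) treat arbitrary statistics through overlapping subsamples, and Brown et al. (2026) give efficient methods for monotone statistics. The pure private method of Steinke and Steinke must withstand order $\epsilon^{-1}\log M$ changed observations for $M$ possible outputs. On a grid fine enough for a polynomial rate, this is order $\epsilon^{-1}\log n$. Theorems 4 and 6 replace it by order $\epsilon^{-1}$ and $\epsilon^{-1}\log\log n$, without efficiency guarantees. The dyadic representatives in Lemma 9 are related to the reductions for private interior points of Beimel et al. (2013) and Bun et al. (2015).

**Extremes and adaptation.** Barber and Duchi (2014) and Lalanne et al. (2022) prove private lower bounds for the endpoint of a uniform distribution. Dong and Yi (2021) obtain logarithmic rank error for quantiles on unbounded domains. They also find a doubly logarithmic optimality ratio for the empirical mean, and their packing across scales is the closest precursor of part 2 of Theorem 7. Cai et al. (2025) establish logarithmic costs of adaptation for private density estimation under squared error. Our adaptation results concern error in probability, apply to arbitrary estimators, and identify the leading constant.
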